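# A converse to the nonsmooth maximum principle in Banach state space

Claude

*Autonomous unpublished manuscript*

**Abstract** A converse is proved to Seierstad's maximum principle for Lipschitz differential equations. The state space is a separable, infinite dimensional Banach space, the end constraints are finite in number, and the velocity sets are relatively compact. Every extremal is then strictly optimal in a problem with the same first order data, apart from an arbitrarily small relative change of the radius occurring in the pseudo-Hamiltonian. The Lipschitz ranks of the new problem may be larger. In $L_q(0,1)$, $1<q<\infty$, the change of radius can always be avoided if and only if $q\ge2$. An example in Hilbert space shows that Seierstad's value of the radius is sharp for free end problems.

**1. Introduction** Seierstad (2000) extended the maximum principle of Clarke (1983) to Lipschitz differential equations in an arbitrary Banach space. In his adjoint inequality, the generalized derivative of the Hamiltonian is replaced by a larger quantity $d^\beta$, in which the adjoint vector also varies, weakly\*, in a ball of radius $\beta$. One may suspect that a better condition could be extracted from the same information. This paper determines how much room there is for that.

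The information in question consists of the velocities along the reference trajectory, the derivatives $d^\beta$ at the reference control, and the values and Clarke gradients of the terminal functions. A problem sharing these data with the given one will be called a copy. No necessary condition stated in terms of the data can reject a pair that is optimal in a copy.

For separable spaces, finitely many end constraints and relatively compact velocity sets, we show that the extremals are precisely the pairs that are optimal in copies, if an arbitrarily small relative error in the radius is tolerated (Theorem 1, where less than compactness is assumed). No error is needed in Hilbert space, in $\ell_q$ for $1<q<\infty$, or in $L_q$ for $2\le q<\infty$ (Theorem 2). In these spaces the principle, with the radius left free, is the strongest necessary condition that the data support. In $L_q$, $1<q<2$, it is not (Theorem 3). Theorem 4 deals with the size of the radius.

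Other necessary conditions in infinite dimensions are found in Yong (1990), Fattorini (1999), Mordukhovich (2006), Kipka and Ledyaev (2014), and Frankowska and Sagara (2018). The last paper also has sufficient conditions under convexity. I know of no earlier converse of the present kind. Testing a condition against all problems with prescribed derivatives is an idea used for constraint qualifications by Gould and Tolle (1971). The curves in Theorems 3 and 4 are of the kind that separates the normal from the mixed coderivative in Mordukhovich (2006, Example 1.35). Linear selections of generalized derivatives go back to Ioffe (1981) and Thibault (1982). Condition (12) below is a relative of property (M) of Kalton (1993).

## 2. Terminology and notation

Throughout, $X$ is a real, separable, infinite dimensional Banach space, and $J:=[0,T]$. Integrals in $X$ are Bochner integrals, and $\partial$ denotes the Clarke gradient. A dense sequence $a_i$ in the unit sphere of $X$ is fixed. The norm $|z|_w:=\sum_i2^{-i}|\langle a_i,z\rangle|$ induces weak\* convergence, written $\to^*$, on bounded subsets of $X^*$.

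Let $f$ be Lipschitz continuous near $0\in X$, with values in a space $Z$ that is either $X$ or finite dimensional. Put $\Delta f(y,\lambda)w:=\lambda^{-1}[f(y+\lambda w)-f(y)]$. For $z\in Z^*$ and $\gamma\ge|z|$, Seierstad's derivative is

$$d^\gamma f(z,w):=\limsup_{y\to0,\ \lambda\searrow0,\ z'\to^*z,\ |z'|\le\gamma}\langle\Delta f(y,\lambda)w,z'\rangle. \tag{1}$$

It is nondecreasing in $\gamma$ and Lipschitz continuous in $w$. If $\dim Z<\infty$, it is the Clarke directional derivative of $\langle f(.),z\rangle$ at $0$.

Write $f'(y,w,z'):=\limsup_{\lambda\searrow0}\langle\Delta f(y,\lambda)w,z'\rangle$. A real Lipschitz function on a segment is the integral of its derivative, so

$$d^\gamma f(z,w)=\limsup_{y\to0,\ z'\to^*z,\ |z'|\le\gamma}f'(y,w,z'), \tag{2}$$

and the point $y=0$ may be left out in (2).

## 3. The control system

The problem is

$$\max\phi(x(T))\quad\text{subject to}\quad \dot x=g(t,x,u(t)),\ \ x(0)=x_0,\ \ u(.)\in\mathcal U,\ \ G(x(T))\in C. \tag{3}$$

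Here $G:X\to\mathbb R^m$, and $C$ is closed and convex. The case $m=0$ is the free end case. The family $\mathcal U$ consists of measurable functions from $J$ into a metric space $U$. It is closed under switching on measurable sets, and closed in the pseudometric $\operatorname{meas}\{u_1\ne u_2\}$. In the examples it contains all measurable controls.

An admissible pair $(x^*(.),u^*(.))$ is given. It is *not* assumed to be optimal. For some $\varsigma>0$ and $M\in L_1(J,\mathbb R)$, we assume:

> For all $u(.)\in\mathcal U$, $g(t,x,u(t))$ is measurable in $t$, and is bounded by $M(t)$ and Lipschitz continuous of rank $M(t)$ in $x\in B(x^*(t),\varsigma)$. The functions $\phi$ and $G$ are Lipschitz continuous in $B(x^*(T),\varsigma)$. (4)

Define

$$\begin{aligned} f_t(x)&:=g(t,x^*(t)+x,u^*(t))-g(t,x^*(t),u^*(t)),\\ v(t,u)&:=g(t,x^*(t),u)-g(t,x^*(t),u^*(t)).\end{aligned} \tag{5}$$

The sets $v(t,U)$ are the *velocity sets*. The pair $(x^*,u^*)$ is an *extremal* if there exist $\beta<\infty$, $(\lambda_0,y^*)\ne0$ with $\lambda_0\ge0$, and an absolutely continuous $p:J\to X^*$ with $|p(t)|\le\beta$, such that

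$$\langle v(t,u(t)),p(t)\rangle\le0\quad\text{a.e., for each }u(.)\in\mathcal U, \tag{6}$$

$$-d\langle w,p(t)\rangle/dt\le d^\beta f_t(p(t),w)\quad\text{a.e., for each }w\in X, \tag{7}$$

$$p(T)\in\lambda_0\partial\phi(x^*(T))+\partial\langle G,y^*\rangle(x^*(T)),\qquad\langle C-G(x^*(T)),y^*\rangle\ge0. \tag{8}$$

Seierstad (2000, Theorems 2 and 3, Remarks 3 and 7) proves that *an optimal pair is an extremal*. In the free end case he obtains $\lambda_0=1$ and, in (7), the radius $\beta(t)=M_\phi\exp(\int_t^TM^*(s)ds)$, where $M_\phi$ and $M^*(.)$ are Lipschitz ranks of $\phi$ and $g$.

Let $\varepsilon\ge0$. An *$\varepsilon$-copy* of (3) is obtained by replacing $g,\phi,G$ by functions $\tilde g,\tilde\phi,\tilde G$ that satisfy (4), possibly with other constants, and the following two conditions. First, for all $t,u$ and all $\hat y\in\mathbb R^m$,

$$\begin{gathered}\tilde g(t,x^*(t),u)=g(t,x^*(t),u),\\ \tilde\phi=\phi,\quad\tilde G=G,\quad\partial\tilde\phi=\partial\phi,\quad\partial\langle\tilde G,\hat y\rangle=\partial\langle G,\hat y\rangle\quad\text{at }x^*(T).\end{gathered} \tag{9}$$

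Second, with $\tilde f_t$ formed from $\tilde g$ as in (5), for a.e. $t$,

$$d^\gamma f_t(z,w)\le d^\gamma\tilde f_t(z,w)\le d^{(1+\varepsilon)\gamma}f_t(z,w)\quad\text{for all }w,\ z\text{ and }\gamma\ge|z|. \tag{10}$$

A $0$-copy is called *exact*. The pair $(x^*,u^*)$ is *strictly optimal* if every admissible pair with $x(.)\ne x^*(.)$ gives a strictly smaller value of the criterion.

## 4. Converse theorems

The first theorem needs the following condition. For some weak\* null sequence of unit vectors $e_k^*\in X^*$,

$$\sup_{u(.)\in\mathcal U}\int_J|\langle v(t,u(t)),e_k^*\rangle|\,dt\to0. \tag{11}$$

If the velocity sets are relatively compact, dominated convergence gives (11) for every bounded weak\* null sequence. Unit vectors $e_k^*$ annihilating $a_1,\dots,a_k$ will then do. Condition (11) also holds if all velocity sets lie in one closed subspace of infinite codimension, since the $e_k^*$ can then be chosen to annihilate that subspace as well.

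**Theorem 1** (Any separable space.) Assume (11). The following are equivalent.

(i) $(x^*,u^*)$ is an extremal.

(ii) For every $\varepsilon>0$, $(x^*,u^*)$ is strictly optimal in some $\varepsilon$-copy.

(iii) For some $\varepsilon\ge0$, $(x^*,u^*)$ is optimal in some $\varepsilon$-copy. □

To reach $\varepsilon=0$, a property of the norm is used. There should exist $c>0$ and a weakly null sequence of unit vectors $e_k$ such that

$$\limsup_k|x+ce_k|\le\liminf_n|x+h_n| \tag{12}$$

for every $x\in X$ and every weakly null sequence of unit vectors $h_n$.

**Theorem 2** (Exact copies.) Let $X$ be reflexive and satisfy (12), and let the velocity sets be relatively compact. Then $(x^*,u^*)$ is an extremal if and only if it is strictly optimal in some exact copy. □

**Theorem 3** (Failure in $L_q$, $q<2$.) Let $X=L_q(0,1)$, $1<q<2$. There is a free end problem with $U=[-1,1]$, $g$ affine in $u$ and $\phi$ linear, which has an extremal that is not optimal in any exact copy. □

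With Remark 2 below, these two theorems give:

**Corollary** Let $X=L_q(0,1)$, $1<q<\infty$. All extremals with relatively compact velocity sets are optimal in exact copies if and only if $q\ge2$. □

Copies need not preserve Lipschitz ranks, so Theorems 1 and 2 say nothing about the size of the radius. The next theorem does.

**Theorem 4** (The radius is sharp.) Let $X$ be a Hilbert space, and let $M_0>0$, $T>0$ and $\theta\in(0,1)$ be given. There is a free end problem with $U=[-1,1]$, $g$ of rank $M_0$ in $x$ and $\phi$ of rank $1$, which has an optimal pair with the following property. If $p(.)$ satisfies (6) and (8) with $\lambda_0=1$, and satisfies (7) with a radius $\rho(t)\ge|p(t)|$ in place of $\beta$, then

$$\rho(t)^2\ge|p(t)|^2+\theta^2\beta(t)^2\quad\text{a.e.},\qquad\text{where }\beta(t)=e^{M_0(T-t)}.\quad\square$$

In Hilbert space the radius $|p(t)|$ gives Clarke's adjoint inclusion, so that inclusion fails in this example.

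**Remark 1** (What is excluded.) Consider any necessary condition that depends only on the data in (9) and (10), besides $x_0$, $\mathcal U$ and $C$. Under the hypotheses of Theorem 2 it holds at every extremal, and so it cannot improve on (6)–(8). Under the hypothesis of Theorem 1, a condition that survives enlargement of the derivatives holds at every extremal once $d^\gamma$ is replaced by $d^{(1+\varepsilon)\gamma}$. Conditions using further information are not covered. Examples are those using limiting subdifferentials of $\phi$, or derivatives of $g$ at other control values.

**Remark 2** (Spaces satisfying (12).) Property (12) holds in Hilbert space, in $\ell_q$ for $1<q<\infty$, and in $L_q(0,1)$ for $2\le q<\infty$.

**Remark 3** (Condition (11) cannot be dropped.) In Hilbert space there is an extremal, with velocity sets equal to the unit ball of a hyperplane, that is not optimal in any $\varepsilon$-copy with $\varepsilon\le1/4$.

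## 5. Proofs

**Proof of Theorems 1 and 2** Suppose the pair is optimal in an $\varepsilon$-copy. By Seierstad's theorem it is an extremal of that copy, with some radius $\beta$. By (9) and (10), it is an extremal of (3) with radius $(1+\varepsilon)\beta$. It remains to construct a copy from a given extremal. In Theorem 1 we fix $\varepsilon>0$, and in Theorem 2 we put $\varepsilon=0$.

The plan is as follows. We first find linear maps $A_k$ for which $p$ solves the adjoint equation up to a remainder $b_k$. The remainder is fed into a direction $e_k$, which is registered by a large, weak\* null addition to $p$. The index $k$ is then made to grow so slowly, as the state approaches $x^*(t)$, that it is practically constant along each trajectory. Finally, small pieces of the original functions are inserted to restore the data.

Taking $\int_0^t(1+M(s))ds$ as a new time variable, we may assume $M\equiv1$. This change preserves (6)–(11). We may also assume $\beta\ge1$. By (7), $p$ is Lipschitz continuous. By separability, outside one null set it has a weak\* derivative with $|\dot p(t)|\le\beta$, and (7) holds there for all $w$.

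We use a version of the mollifiers in Lemma 1 of Seierstad (2000). For a Lipschitz function $f$, let $f^\delta(x)$ be the expectation of $f(x+\delta\sum_i2^{-i}\tau_ia_i)$, where the $\tau_i$ are independent and uniform on $[-1,1]$. Its derivative in the direction $a_i$ is an average of central difference quotients, and hence is continuous in $x$. By density and Lipschitz continuity, $f^\delta$ has a Gâteaux derivative, bounded by the rank of $f$, and $\nabla f^\delta(x)w$ is continuous in $x$. Moreover,

$$\langle\nabla f^\delta(y)w,z\rangle\le\sup\{\langle\Delta f(y',\lambda)w,z\rangle:|y'-y|\le\delta,\ 0<\lambda<\delta\}, \tag{13}$$

$$\Delta f(y,\lambda)w=\lim_{\delta\searrow0}\int_0^1\nabla f^\delta(y+\theta\lambda w)w\,d\theta. \tag{14}$$

A *$k$-pair at $t$* is a finite convex combination $(A,b)$ of pairs $(D,D^*(z'-p(t)))$, where

$$D=\nabla f_t^\delta(y),\qquad \delta,|y|<\varsigma/2k,\qquad |z'|\le\beta,\qquad |z'-p(t)|_w<1/k.$$

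Then $|A|\le1$ and $|b|\le2\beta$.

**Lemma 1** There are $k$-pairs $(A_k(t),b_k(t))$, $k=1,2,\dots$, with $A_k(t)x$ and $\langle x,b_k(t)\rangle$ measurable in $t$, such that

$$|A_k(t)^*p(t)+b_k(t)+\dot p(t)|_w<1/k\quad\text{a.e.} \tag{15}$$

If $X$ is reflexive, they can be chosen so that, for a.e. $t$, $A_k(t)x$ converges in norm for all $x$.

*Proof* Let $S$ be the bounded set of all $D^*z'$, with $D,z'$ as above and $\delta$ rational. By (14) and (7),

$$\sup\langle w,S\rangle\ge d^\beta f_t(p(t),w)\ge-\langle w,\dot p(t)\rangle\quad\text{for all }w.$$

By separation, $-\dot p(t)$ lies in the weak\* closed convex hull of $S$. This gives a $k$-pair satisfying (15).

By continuity, the weights can be taken rational, and the points $y$ and $z'$ can be taken from fixed countable sets, norm dense in $X$ and weak\* dense in the $\beta$-ball of $X^*$, respectively. Enumerate the resulting choices. Each is valid on a measurable set of $t$. Taking the first valid choice gives measurability.

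If $X$ is reflexive, the functions $(2^{-i}A_k(.)a_i)_i$ are bounded in the reflexive space $L_2(J,\ell_2(X))$. By Mazur's lemma, suitable convex combinations of the terms with index $\ge k$ converge in norm, and along a subsequence a.e. The corresponding combinations of pairs are again $k$-pairs satisfying (15). □

Next we choose sequences with

$$|e_k|=1,\qquad|e_k^*|\le3,\qquad\langle e_k,e_k^*\rangle=1,\qquad e_k^*\to^*0,$$

for which the limit relation (11) holds. In Theorem 1, take the functionals from (11), choose unit vectors almost norming them, and rescale the functionals. In Theorem 2, take $e_k$ from (12), with norming functionals $z_k$. Along a subsequence $z_k\to^*z$, and $\langle e_k,z_k-z\rangle\to1$. Take $e_k^*$ to be the appropriate multiple of $z_k-z$. Compactness of the velocity sets gives (11).

Passing to a subsequence and changing the signs of pairs $(e_k,e_k^*)$ does not affect (12). In this way we arrange that

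$$|\langle e_k,e_{k+1}^*\rangle|\le1/2,\qquad\langle e_{k+1},e_k^*\rangle\ge0, \tag{16}$$

$$\int_J|A_l(t)^*e_k^*|_w\,dt\le2^{-k}\quad\text{for }l\le k+1, \tag{17}$$

$$\sup_{u(.)}\int_J|\langle v(t,u(t)),e_k^*\rangle|\,dt\le\exp\big(-3e^{(k+1)^2}\big). \tag{18}$$

**Lemma 2** Put $\kappa:=\varepsilon/2\beta$ in Theorem 1, and $\kappa:=c/2\beta$ in Theorem 2. For a.e. $t$, and all $w$, $z$ and $\gamma\ge|z|$,

$$\limsup\big\{\langle A_k(t)w,z'\rangle+\kappa|\langle w,b_k(t)\rangle|\,|\langle e_l,z'\rangle|\big\}\le d^{(1+\varepsilon)\gamma}f_t(z,w), \tag{19}$$

where $k,l\to\infty$, $z'\to^*z$ and $|z'|\le\gamma$.

*Proof* Let $\tau\ge0$ and $z'\in X^*$. By (13) and the definition of a $k$-pair,

$$\langle A_kw,z'\rangle+\tau|\langle w,b_k\rangle|\le\langle\Delta f_t(y,\lambda)w,z'+\tau\zeta\rangle+1/k \tag{20}$$

for some $y,\lambda,\zeta$ with $|y|,\lambda\le\varsigma/k$, $|\zeta|\le2\beta$ and $|\zeta|_w<1/k$. In Theorem 1, take $\tau=\kappa\gamma$. Then $|z'+\tau\zeta|\le(1+\varepsilon)\gamma$ and $z'+\tau\zeta\to^*z$, so (19) follows.

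In Theorem 2, let $\tau_0:=\limsup|\langle e_l,z'\rangle|$. Since $A_kw$ converges in norm, the left side of (19) is at most

$$\limsup_k\{\langle A_kw,z\rangle+\kappa\tau_0|\langle w,b_k\rangle|\}.$$

Apply (20) with $z'=z$ and $\tau=\kappa\tau_0$, and use reflexivity. We obtain difference quotients $\Delta_n=\Delta f_t(y_n,\lambda_n)w$, with $(y_n,\lambda_n)\to0$, $\Delta_n\to\Delta$ weakly and $|\Delta_n-\Delta|\to\eta$, such that the last upper limit is at most $\langle\Delta,z\rangle+c\tau_0\eta$.

We must show that this number is at most $d^\gamma f_t(z,w)$. That is clear if $\tau_0\eta=0$. Otherwise $\gamma>0$, and we put $h_n:=(\Delta_n-\Delta)/|\Delta_n-\Delta|$.

Along a subsequence, there are $z_l\to^*z$ with $|z_l|\le\gamma$ and $\langle\pm e_l,z_l\rangle\to\tau_0$, for one of the signs. By (12), for $x\in X$ and $\alpha\in\mathbb R$,

$$\langle x,z\rangle+c\alpha\tau_0=\lim_l\langle x\pm c\alpha e_l,z_l\rangle\le\gamma\liminf_n|x+\alpha h_n|.$$

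The lower limit is positive if $(x,\alpha)\ne0$. Let $X'$ be a finite dimensional subspace containing $\Delta$, and let $\delta>0$. By compactness of the unit sphere in $X'\times\mathbb R$, for all large $n$,

$$\langle x,z\rangle+c\alpha\tau_0\le(1+\delta)\gamma|x+\alpha h_n|\quad\text{on }X'\times\mathbb R.$$

The Hahn–Banach theorem gives $z'$ with $|z'|\le\gamma$, equal to $z/(1+\delta)$ on $X'$, and with $\langle h_n,z'\rangle=c\tau_0/(1+\delta)$. Let $X'$ increase through a sequence with dense union, and let $\delta\to0$. Along a subsequence of $n$, we get $z'\to^*z$ and $\langle\Delta_n,z'\rangle\to\langle\Delta,z\rangle+c\tau_0\eta$. □

**Lemma 3** Let $0<r_0\le1$. Let $F:X\to Z$ and $f:B(0,r_0)\to Z$ be Lipschitz continuous of rank $K$, with $f(0)=0$. There is a function $\tilde F$ of rank $3K$, equal to $F$ outside $B(0,r_0)$, such that

$$|\tilde F(x)-F(x)|\le4K|x|^2,\qquad d^\gamma f\le d^\gamma\tilde F\le\max\{d^\gamma f,d^\gamma F\}\quad\text{for all }\gamma.$$

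*Proof* Put $y_j:=4^{-j}r_0a_1$ and $\rho_j:=|y_j|^2$, $j\ge1$. The balls $B(y_j,\rho_j)$ are disjoint. Let $\omega_j(r)$ be $1$ for $r\le e^{-j}\rho_j$, $0$ for $r\ge\rho_j$, and affine in $\log r$ in between. Then $r|\omega_j'(r)|\le1/j$. On $B(y_j,\rho_j)$ define

$$\tilde F(x):=F(x)+\omega_j(|x-y_j|)\,[F(y_j)+f(x-y_j)-F(x)],$$

and elsewhere put $\tilde F:=F$.

The bracket has norm at most $2K|x-y_j|$. This gives the bound on $\tilde F-F$. It also gives, on the $j$th ball,

$$\tilde F'(x,w,z')\le(1-\omega_j)F'(x,w,z')+\omega_jf'(x-y_j,w,z')+2K|w||z'|/j.$$

The rank and, by (2), the upper bound on $d^\gamma\tilde F$ follow. Near each $y_j$, $\tilde F$ is a translate of $f$, and $y_j\to0$. This gives the lower bound. □

**Continued proof of Theorems 1 and 2** *The linear systems.* Let $R:=\max\{8\beta,4/\kappa\}$. For real $s\ge1$, define $A_s,b_s,e_s,e_s^*$ by linear interpolation between consecutive integers. By (16), $\langle e_s,e_s^*\rangle\ge3/8$. Put

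$$P_s(t):=p(t)+Re_s^*,\qquad\pi_s(t):=\langle e_s,P_s(t)\rangle\ge R/4,$$

$$L_s(t)x:=A_s(t)x-\pi_s(t)^{-1}\langle x,A_s(t)^*P_s(t)+\dot p(t)\rangle e_s.$$

Then $P_s$ solves the adjoint equation of $L_s$ exactly:

$$\langle L_s(t)x,P_s(t)\rangle+\langle x,\dot p(t)\rangle=0. \tag{21}$$

By (17), $A_s(t)^*e_s^*\to^*0$ for a.e. $t$. Together with (15), this gives, for a.e. $t$ and all $w$,

$$|L_sw-A_sw-\pi_s^{-1}\langle w,b_s\rangle e_s|\to0\quad\text{as }s\to\infty.$$

Now $\pi_s^{-1}\le\kappa$, and the expression in braces in (19) is convex separately in $(A_k,b_k)$ and in $e_l$. Hence

$$\limsup_{s\to\infty,\ z'\to^*z,\ |z'|\le\gamma}\langle L_s(t)w,z'\rangle\le d^{(1+\varepsilon)\gamma}f_t(z,w). \tag{22}$$

For the terminal functions, put

$$\Phi(x):=(\phi,G)(x^*(T)+x)-(\phi,G)(x^*(T)),\qquad\Lambda:=(\lambda_0,y^*).$$

By (8), $p(T)=\lambda_0\hat p+\check p$, with $\hat p\in\partial\phi(x^*(T))$ and $\check p\in\partial\langle G,y^*\rangle(x^*(T))$. Apply the separation argument of Lemma 1 to $G$, with $z'=y^*$ fixed. It gives convex combinations $Q_k$ of derivatives $\nabla G^\delta(y)$, with $\delta\to0$ and $y\to x^*(T)$, such that $Q_k^*y^*\to^*\check p$. The range is finite dimensional, so a subsequence converges pointwise to an operator $Q_G$. By (13), $Q_G^*\hat y\in\partial\langle G,\hat y\rangle(x^*(T))$ for all $\hat y$. The operator $Q:=(\hat p,Q_G)$ satisfies $Q^*\Lambda=p(T)$.

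*The copy.* Let $r_0<\min\{\varsigma,e^{-e}\}$ be a positive number, to be fixed at the end. Below, $K$ denotes constants independent of $r_0$, $s$, $t$ and the control. The maps $s\mapsto L_s(t),e_s,P_s(t)$ are bounded by $K$ and Lipschitz continuous of rank $K$. For $r>0$ put

$$\sigma(r):=\big(\log\log(1/\min\{r,r_0\})\big)^{1/2}. \tag{23}$$

Then $r|\sigma'(r)|\le1$. As $r\to0$, we have $\sigma(r)\to\infty$ and $r\sigma'(r)\to0$. With $\sigma=\sigma(|x|)$, define

$$\bar f_t(x):=L_\sigma(t)x-\sigma^{-1/2}|x|e_\sigma,$$

$$\bar\Phi(x):=Qx+\big(R\langle x,e_\sigma^*\rangle-\sigma^{-1/2}|x|\big)\Lambda/|\Lambda|^2,$$

both being zero at $x=0$. For $r=|y|>0$,

$$\limsup_{\lambda\searrow0}|\Delta\bar f_t(y,\lambda)w-L_{\sigma(r)}(t)w|\le K\big(r|\sigma'(r)|+\sigma(r)^{-1/2}\big)|w|,$$

where the left derivative of $\sigma$ is used at $r_0$. So $\bar f_t$ has rank $K$ on $X$, and (2) and (22) give $d^\gamma\bar f_t\le d^{(1+\varepsilon)\gamma}f_t$. In the same way $\bar\Phi$ has rank $K$, and $e_s^*\to^*0$ gives $d^\gamma\bar\Phi(z,w)=\langle Qw,z\rangle$.

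Apply Lemma 3 to $(\bar f_t,f_t)$ and to $(\bar\Phi,\Phi)$, and call the results $\tilde f_t$ and $\tilde\Phi$. On the exceptional null set of $t$, put $\tilde f_t:=0$. The explicit formulas show that $\tilde f_t(x)$ is measurable in $t$. Define

$$\tilde g(t,x,u):=g(t,x^*(t),u)+\tilde f_t(x-x^*(t)),$$

$$(\tilde\phi,\tilde G)(x):=(\phi,G)(x^*(T))+\tilde\Phi(x-x^*(T)).$$

Lemma 3 and the properties of $Q$ give (4), (9) and (10). So this is an $\varepsilon$-copy.

*Optimality.* Let $x^*(.)+x(.)$ be a trajectory of the copy with $x(.)\ne0$. Thus $\dot x=\tilde f_t(x)+v(t,u(t))$ and $x(0)=0$. Put

$$\mu:=\min\{r_0,\max_t|x(t)|\},\qquad s:=\sigma(\mu),$$

so that $\mu=\exp(-e^{s^2})$. We test the whole trajectory against the single arc $P_s$.

If $|x(t)|\ge\mu^3$, then

$$s\le\sigma(|x(t)|)\le(s^2+\log3)^{1/2}\le s+1/s. \tag{24}$$

By Lemma 3, $|\tilde f_t-\bar f_t|\le K\mu|x(t)|\le K|x(t)|/s$ at $x(t)$. Use (21), (24) and $\pi_s\ge R/4\ge2$. At such times we get

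$$\langle\tilde f_t(x),P_s\rangle+\langle x,\dot p\rangle\le\big(K/s-2(2s)^{-1/2}\big)|x|\le-s^{-1/2}|x|, \tag{25}$$

provided $r_0$ is small, since $s\ge\sigma(r_0)$. When $|x(t)|<\mu^3$, the left side of (25) is at most $K\mu^3$. By (6) and (18),

$$\int_J\langle v(t,u(t)),P_s(t)\rangle dt\le R\mu^3.$$

As long as $|x|\le\mu$, we have $|\dot x|\le K$. Hence $|x(t)|\in[\mu/2,\mu]$ on a set of measure at least $\mu/K$. Integrating the derivative of $\langle x(t),P_s(t)\rangle$ now yields

$$\langle x(T),P_s(T)\rangle\le-s^{-1/2}\mu^2/K+K\mu^3.$$

Next, $\langle\bar\Phi(x),\Lambda\rangle=\langle x,P_\sigma(T)\rangle-\sigma^{-1/2}|x|$. Distinguishing the same two cases for $|x(T)|$, we obtain, for small $r_0$,

$$\langle\tilde\Phi(x(T)),\Lambda\rangle\le\langle x(T),P_s(T)\rangle+K\mu^3\le-s^{-1/2}\mu^2/K+K\mu^3. \tag{26}$$

Since $\mu\le r_0$ and $\mu(\log\log(1/\mu))^{1/4}\to0$ as $\mu\to0$, we can fix $r_0$ so that the right side is negative for every such trajectory.

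If the trajectory is admissible, the $G$-component contributes a nonnegative amount to the left side of (26), by (8). Therefore

$$\lambda_0\big[\tilde\phi(x^*(T)+x(T))-\tilde\phi(x^*(T))\big]<0.$$

For $\lambda_0>0$ this is strict optimality. For $\lambda_0=0$ it shows that no other trajectory is admissible. □

**Proof of Theorem 3** Let $E_1,E_2,\dots$ be disjoint intervals in $(0,1)$. Let $\chi_n\in X$ and $\chi_n^*\in X^*$ be the normalized indicator functions of $E_n$. Write $x_i:=\langle x,\chi_i^*\rangle$ for $i=1,2$. For $n\ge3$, let $\vartheta_{n,k}$, $k\ge1$, be the Rademacher functions of $E_n$, and put

$$H_n(\tau):=\int_0^\tau\vartheta_{n,\lceil1/|\tau'|\rceil}\,\chi_n\,d\tau'.$$

Let $T=1/4$ and $I_n:=(2^{-n},2^{1-n}]$, $n\ge3$. Define

$$g(t,x,u):=u\chi_1+x_1\chi_2+H_n(x_1)\quad\text{for }t\in I_n,\qquad\phi(x):=x_2,\qquad x_0:=0.$$

The pair $x^*=0$, $u^*=0$ is an extremal, with $p\equiv\chi_2^*$ and $\beta=2$. Conditions (6) and (8) are clear. For (7), use in (1) base points $y=\tau\chi_1$ with $1/k<\tau<1/(k-1)$, and $z'=\chi_2^*\pm\vartheta_{n,k}\chi_n^*$. This gives $d^2f_t(\chi_2^*,w)\ge w_1+|w_1|\ge0$.

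Now take any exact copy, with bound $\tilde M(.)$ in (4).

*The data confine the oscillation to $E_n$.* Fix $t\in I_n$ satisfying (10), and $w\in X$. Put $h_\lambda:=\Delta\tilde f_t(0,\lambda)w-w_1\chi_2$. Taking norming functionals and a weak\* convergent subsequence, and using $d^1\tilde f_t=d^1f_t$, we find for every $x\in X$ that

$$\limsup_{\lambda\searrow0}|x+\Delta\tilde f_t(0,\lambda)w|\le\limsup_{y\to0,\ \lambda\searrow0}|x+\Delta f_t(y,\lambda)w|.$$

Every $\Delta f_t(y,\lambda)w$ has the form $w_1\chi_2+w_1\vartheta\chi_n$, where $|\vartheta|\le1$ and $\vartheta$ has mean zero on $E_n$. Take $x=\alpha\chi_n-w_1\chi_2$. Since $q\le2$, Jensen's inequality gives

$$\limsup_\lambda|\alpha\chi_n+h_\lambda|^q\le(\alpha^2+w_1^2)^{q/2}\quad\text{for all real }\alpha.$$

Average this over $\pm\alpha$, and use convexity on $E_n$. The result is

$$\limsup_\lambda|(1-1_{E_n})h_\lambda|^q\le(\alpha^2+w_1^2)^{q/2}-|\alpha|^q.$$

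The right side tends to zero as $\alpha\to\infty$, because $q<2$. Together with the case $\alpha=0$, this shows

$$\limsup_\lambda|h_\lambda|\le|w_1|,\qquad|(1-1_{E_n})h_\lambda|\to0. \tag{27}$$

*A better control.* Fix $N$. Let $\xi_1(t):=2^n$ on $I_n$ for $3\le n\le N+2$, and $\xi_1(t):=0$ elsewhere. Put

$$\xi_2(t):=\int_0^t\xi_1,\qquad\xi:=\xi_1\chi_1+\xi_2\chi_2.$$

Then $\xi_2(T)=N$. After each jump of $\xi_1$, let $u_\lambda$ equal the sign of the jump for a time $\lambda$ times its size. Elsewhere let $u_\lambda=0$. The curve

$$y_\lambda(t):=\Big(\int_0^tu_\lambda\Big)\chi_1+\lambda\xi_2(t)\chi_2$$

is $O(\lambda)$. Outside a set of measure $O(\lambda)$, it equals $\lambda\xi(t)$ and $u_\lambda$ vanishes. Let $h_\lambda(t)$ be $h_\lambda$ formed with $w=\xi(t)$. By (4) and (9), uniformly in $t$,

$$\int_0^t[\tilde g(t',y_\lambda,u_\lambda)-\dot y_\lambda]\,dt'=\lambda\int_0^th_\lambda(t')\,dt'+o(\lambda). \tag{28}$$

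By (27) and dominated convergence, the contributions of the $N$ intervals $I_n$ to $\int_0^th_\lambda$ are, up to $o(1)$, supported in the disjoint sets $E_n$ and of norm at most $1$. So (28) has norm at most $\lambda N^{1/q}+o(\lambda)$.

By Gronwall's inequality, for small $\lambda$ the trajectory $x_\lambda$ belonging to $u_\lambda$ exists on $J$, and

$$|x_\lambda(T)-\lambda\xi(T)|\le\lambda N^{1/q}\exp\Big(\int_J\tilde M\Big)+o(\lambda).$$

Since $\partial\tilde\phi(0)=\{\chi_2^*\}$, it follows that

$$\tilde\phi(x_\lambda(T))-\tilde\phi(0)\ge\lambda\big(N-KN^{1/q}\big)+o(\lambda),$$

where $K$ depends on the copy but not on $N$. This is positive if $N$ is large and then $\lambda$ is small. □

**Proof of Theorem 4** We may take $X=\mathbb R\times\mathbb R\times L_2(\mathbb R)$ with the Hilbert norm. Let $\eta>0$ be small, and put $c_0:=(1-\eta^2)^{1/2}$ and $M':=M_0-2\eta$. Let $\psi\ge0$ be smooth, with compact support and $|\psi|_2=1$, and write $\psi_s:=\psi(.-s)$. With $\sigma$ from (23), define

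$$H(\tau):=\tau\psi_{\sigma(\tau)}\ \text{ for }\tau>0,\qquad H(\tau):=0\ \text{ for }\tau\le0.$$

For small $r_0$, $H$ has rank $2$. As $\tau\searrow0$, $H'(\tau)\to0$ weakly and $|H'(\tau)|\to1$. Consider

$$\dot x_1=u,\qquad\dot x_2=\eta x_1,\qquad\dot x_3=M'x_3+k(t)H(x_1),\qquad x(0)=0,$$

$$k(t):=\eta^2c_0^{-2}e^{-M'(T-t)},\qquad\phi(x):=\eta x_2-c_0|x_3|.$$

For small $\eta$, $g$ has rank $M_0$, and $\phi$ has rank $1$. Along any trajectory,

$$\phi(x(T))=\eta^2\Big(\int_Jx_1\,dt-c_0^{-1}\Big|\int_JH(x_1)\,dt\Big|\Big).$$

We claim that this is never positive, so that $u^*=0$ is optimal. We may assume $\mu:=\min\{r_0,\max x_1\}>0$. Put $s:=\sigma(\mu)$. Since $|\dot x_1|\le1$, we have $\int x_1^+\ge\mu^2/2$. The products $\langle\psi_{\sigma(x_1)},\psi_s\rangle$ are nonnegative. As in (24), they are at least $1-|\psi'|_2/s$ when $x_1\ge\mu^3$. Pairing with $\psi_s$ gives

$$\Big|\int_JH(x_1)\Big|\ge\big(1-|\psi'|_2/\sigma(r_0)\big)(1-2Tr_0)\int_Jx_1^+\ge c_0\int_Jx_1^+$$

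for small $r_0$. This proves the claim.

Let $p=(p_1,p_2,p_3)$ and $\rho$ be as in the theorem. By (6), $p_1\equiv0$. By (8), and by (7) with $w=\pm(0,1,0)$, $p_2\equiv\eta$. If $z'\to p(t)$ weakly and $|z'|\le\rho(t)$, then

$$\limsup|z'-p(t)|\le(\rho(t)^2-|p(t)|^2)^{1/2}.$$

The difference quotients of $H$ tend weakly to zero, and their norms have upper limit at most $1$. So (7) with $w=(-1,0,0)$ gives

$$0\le-\eta^2+k(t)\big(\rho(t)^2-|p(t)|^2\big)^{1/2}\quad\text{a.e.}$$

Hence $(\rho(t)^2-|p(t)|^2)^{1/2}\ge c_0^2e^{-2\eta T}\beta(t)$ a.e. Choose $\eta$ so small that $c_0^2e^{-2\eta T}\ge\theta$. □

## Appendix

**Proof of Remark 2** In $\ell_q$, every weakly null sequence of unit vectors satisfies $|x+h_n|^q\to|x|^q+1$. So (12) holds with $c=1$. This includes Hilbert space.

For $q\ge2$ there is a $c>0$ such that, for all real $a,b$,

$$|a+b|^q\ge|a|^q+q|a|^{q-2}ab+c^q|b|^q.$$

Integration gives $\liminf|x+h_n|^q\ge|x|^q+c^q$ in $L_q$. Disjointly supported unit vectors $e_k$ are weakly null and satisfy $|x+ce_k|^q\to|x|^q+c^q$. □

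**Proof of Remark 3** Take $q=2$ in the example of Theorem 3. Let $U$ be the closed unit ball of $\chi_2^\perp$, and replace $u\chi_1$ by $u$. The zero pair is still an extremal. As in the proof of Theorem 4,

$$d^\gamma f_t(z,w)\le w_1\langle\chi_2,z\rangle+|w_1|(\gamma^2-|z|^2)^{1/2}.$$

Take an $\varepsilon$-copy with $\varepsilon\le1/4$, and put $h_\lambda(t):=\Delta\tilde f_t(0,\lambda)\chi_1$. By (10) with $\gamma=1$, for a.e. $t$,

$$\liminf_\lambda\langle h_\lambda(t),\chi_2\rangle\ge1/4,\qquad|\Delta\tilde f_t(y,\lambda)\chi_2|\to0\ \text{ as }(y,\lambda)\to0.$$

Define

$$y_\lambda(t):=\min\{t,\lambda\}\chi_1+\lambda\Big(\int_0^t\langle h_\lambda,\chi_2\rangle\Big)\chi_2.$$

Then $\tilde f_t(y_\lambda(t))=\lambda h_\lambda(t)+o(\lambda)$ in $L_1(J,X)$.

Split $J$ into $N$ intervals over which $\tilde M$ has the same integral. Let $u=\chi_1$ on $[0,\lambda]$. At the start of each later interval, apply a constant unit control for a time $O(\lambda)$. Choose it so that its integral cancels the component orthogonal to $\chi_2$ of $\lambda\int h_\lambda$ over the preceding interval. Let $u=0$ elsewhere.

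For this control and this $y_\lambda$, the left side of (28) has norm at most $2\lambda N^{-1}\int_J\tilde M+o(\lambda)$. By Gronwall's inequality and Fatou's lemma, the criterion increases by at least $\lambda(T/4-K/N)+o(\lambda)$, with $K$ independent of $N$. This is positive for large $N$ and small $\lambda$. □
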